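# An exact parameter-independent condition for secure state estimation of linearized radial feeders under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many of the $N$ voltage meters of a radial feeder with droop-controlled inverters can be attacked without ever preventing state estimation. We assume linearized power flow, first-order inverters with nondecreasing Lipschitz droop curves, known parameters and loads, no noise, and a fixed set of at most $M$ attacked meters. For every radial layout we define a combinatorial number $\mu$, and prove that estimation is possible for all parameter values if and only if $2M<\mu$. For $N\ge4$ customers in a line, the condition is $5M\le 2N+1$. The guaranteed fraction is thus two fifths rather than one half, and $M+1$ observers attain it. When $2M\ge\mu$, no estimator exists on an open set of reactances and time constants. These counterexamples use steep droop curves and periodic loads.

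## I. Introduction

An operator who monitors a distribution grid through its customers' meters must allow for meters that lie. For linear systems the limit is well understood: the initial state can be recovered despite attacks on $M$ of $N$ sensors exactly when every $N-2M$ sensors make the system observable [2], [3].

Chong, Sandberg and Hespanha [1] gave a sufficient condition of this type for nonlinear systems and applied it to a line of droop-controlled inverters. Their guarantee assumes that $N>2M$ and that a linear matrix inequality (LMI) is feasible for every set of at least $N-2M$ meters. Their estimator runs $\binom NM+\binom N{2M}$ observers. Later work on such networks uses a median operation [4] or allows sampled measurements [5]. Both keep the assumption $N>2M$, and [5] again relies on LMIs. For uniformly observable systems one observer per sensor suffices [6], [7], but redundancy of the sensors remains a hypothesis.

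We ask when a feeder actually has this redundancy: *how many attacks does its layout alone guarantee that it can tolerate?* To our knowledge, the question has not been considered.

Section IV answers it for every radial layout, and Section V gives an estimator that attains the limit. Section VI treats the line of [1]. There the limit is $5M\le2N+1$, so an honest majority first becomes insufficient at $N=9$, $M=4$. We also show that the LMI of [1] can be infeasible for $M=1$, although every feeder tolerates one attack. Section VII shows that branching can reduce the guarantee to three attacks, however large $N$ is. The proofs are collected in the appendix.

Our condition refines the *forts* of zero forcing theory [8]. Zero forcing is known to govern parameter-independent controllability and observability of linear networks [9], and fort sizes govern its tolerance to lost sensors [10]. On a line, ordinary forts would certify only about $N/4$ attacks. The new ingredient is dynamical: we identify exactly which parts of a feeder forget their initial state for all parameters and loads. The observer structure is taken from [1], [11]. The use of polyhedral norms for parameter-independent stability follows [12], [13], and selection by filtered residuals comes from supervisory control [14].

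## II. Preliminaries

- The infinity norm is $|\cdot|$, and $\#(\mathcal J)$ is the cardinality of $\mathcal J$. For real $r$, we write $r^\pm=\max\{\pm r,0\}$.
- A subscript $\mathcal J$ on $X$ or on a signal selects the rows indexed by $\mathcal J$.
- The support of a function is the closure of the set where it is nonzero.
- For a fixed period, $\mathcal C^0$ and $\mathcal C^1$ are the Banach spaces of continuous and of continuously differentiable periodic functions.
- For $\tau>0$, $R_\tau g$ is the periodic solution of $\tau\dot\xi=-\xi+g$. As the inverse of $1+\tau\frac d{dt}$, the map $R_\tau:\mathcal C^0\to\mathcal C^1$ is an isomorphism and is norm-continuous in $\tau$.
- The letter $c$ denotes constants that do not depend on signals or initial conditions.

## III. Problem statement

A *layout* is a finite tree together with $N$ customers. The root $0$ is the substation, the other vertices are *buses*, and the edges are *branches*. Customer $i$ is attached to a bus $b(i)$. A bus may host any number of customers, including none.

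Let $\ell_{bb'}>0$ be twice the reactance of branch $bb'$, and let $\ell_i\ge0$ be twice that of customer $i$'s service line. Injections $e\in\mathbb R^N$ determine potentials $p$, with $p_0=0$, and a matrix $X$ through

$$\sum_{b'\sim b}\frac{p_b-p_{b'}}{\ell_{bb'}}=\sum_{i:\,b(i)=b}e_i\ \ \text{at every bus } b,\qquad (Xe)_i=p_{b(i)}+\ell_ie_i. \tag{1}$$

The matrix $X$ is symmetric and positive semidefinite. It is positive definite if all $\ell_i>0$ or if the customers occupy distinct buses.

Under the linearized DistFlow model [15], the closed loop is

$$T\dot x=-x+K(z),\qquad z=w-Xx,\qquad y=z+a. \tag{2}$$

Here $x_i$ is the reactive power of inverter $i$, and $z_i=\bar v^2-v_i^2$ is its squared-voltage deviation. The matrix $T=\operatorname{diag}(\tau_i)$ holds positive time constants, and $K(z)=(K_i(z_i))_i$ holds the droop curves. The known input $w$ equals $Xq_c$, where $q_c$ is the reactive demand, plus terms in the active powers and the substation and reference voltages. When $X$ is invertible, every $w$ therefore arises from some demand. On a line, (2) is the model of [1, Sec. VII] with $H=-X$.

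**Assumption 1.**

(i) Each $K_i$ is nondecreasing and Lipschitz, with constant $d_i$.

(ii) The signals $w$ and $a$ are locally integrable. There is an unknown set $\mathcal I$ with $\#(\mathcal I)\le M$ such that $a_i\equiv0$ for $i\notin\mathcal I$. □

A *feeder* is a layout together with reactances, time constants and droop curves. In [1] the slopes are also limited by a voltage regulation specification, which we do not impose.

**Definition 1.** A feeder *tolerates $M$ attacks* if some map $(w,y)\mapsto\hat x$ gives $x(t)-\hat x(t)\to0$ for every $x(0)$ and all $w,a$ satisfying Assumption 1. □

The map may depend on all the parameters. Our estimators are causal, while our impossibility results also exclude noncausal ones.

## IV. A necessary and sufficient condition for tolerating $M$ attacks

**Definition 2.** A connected set of buses is *split* if removing one of its branches leaves two parts that each host at least two customers. A nonempty set $\mathcal F$ of buses is *blind* if

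(i) no bus outside $\mathcal F$ has exactly one neighbour in $\mathcal F$, and

(ii) every connected component of $\mathcal F$ is split.

Let $\mu$ be the least number of customers on a blind set, with $\mu=\infty$ if there is none. A set of customers is a *cover* if it has a member on every blind set. □

Condition (i) is the fort condition of [8]. It is not imposed at the substation.

For a set $\mathcal J$ of customers, possibly empty, and a gain matrix $\Lambda_{\mathcal J}$, consider the observer

$$T\dot{\hat x}=-\hat x+K\big(w-X\hat x+\Lambda_{\mathcal J}r_{\mathcal J}\big),\qquad r=y-w+X\hat x. \tag{3}$$

**Theorem 1.** For every layout and every integer $0\le M\le N$, the following are equivalent.

(i) Every feeder with this layout tolerates $M$ attacks.

(ii) For every feeder with this layout and every $\mathcal J$ with $\#(\mathcal J)\ge N-2M$, there is a gain $\Lambda_{\mathcal J}$ such that, for each $0<\lambda<1/\tau_{\max}$, observer (3) satisfies

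$$|x(t)-\hat x(t)|\le c\exp(-\lambda t)|x(0)-\hat x(0)|+c\sup_{s\le t}|a_{\mathcal J}(s)|. \tag{4}$$

(iii) $2M<\mu$.

Moreover, every cover $\mathcal J$ has a gain that satisfies (4) and depends only on the layout and the reactances. □

Statement (ii) gives the robust observers that are assumed in [1]. The gains are obtained by elimination in (1), without an LMI.

The failure for $2M\ge\mu$ is not a coincidence between parameter values. Say that $K_i$ has a *corner of slope $d$* if $K_i(z^*+s)=K_i(z^*)+d\,s^+$ for some $z^*$ and all small $|s|$. The piecewise linear curves of [1] have a corner at their lower saturation point.

**Proposition 1.** Let $\mathcal F$ be blind and let $\bar\kappa>3$. There exist $\bar d>0$ and a nonempty open set of positive reactances and time constants, all with $\tau_{\max}/\tau_{\min}<\bar\kappa$, for which the following holds. If every droop curve has a corner of slope at least $\bar d$, then some continuous periodic $w$ admits two distinct periodic solutions of (2) whose outputs $z_i$ agree at every customer not on $\mathcal F$. If $\mathcal F$ hosts at most $2M$ customers, the feeder does not tolerate $M$ attacks. □

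## V. Algorithm

Choose covers $\mathcal J_1,\dots,\mathcal J_m$ such that every set of at most $M$ customers is disjoint from at least one of them. When $2M<\mu$, the sets of $N-M$ customers form such a family. Section VI gives a much smaller one for the line.

For each $k$, run (3) with $\mathcal J=\mathcal J_k$ and the gain from Theorem 1, starting from a common initial state $\hat x(0)$. Denote its state by $\hat x^k$ and its residual by $r^k$. Fix $0<\lambda<1/\tau_{\max}$ and compute

$$\dot\eta^k_i=-\lambda\eta^k_i+|r^k_i|,\quad \eta_i^k(0)=0,\qquad \pi_k=\min_{\mathcal S\supseteq\mathcal J_k,\ \#(\mathcal S)\ge N-M}\ \sum_{i\in\mathcal S}\eta^k_i. \tag{5}$$

The minimum is found by sorting. The estimate is

$$\hat x(t)=\hat x^{\sigma(t)}(t),\qquad \sigma(t)\in\arg\min_k\pi_k(t). \tag{6}$$

**Theorem 2.** If $2M<\mu$ and Assumption 1 holds, then

$$|x(t)-\hat x(t)|\le c\exp(-\lambda t)|x(0)-\hat x(0)|\qquad\text{for all }t\ge0.\quad\square$$

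The constant does not depend on the attack. A bound of the same form follows for the voltage estimate $\hat z=w-X\hat x$.

## VI. Case study: Customers in a line

In the *line layout*, the tree is the path $0,1,\dots,N$ and $b(i)=i$.

**Proposition 2.** If $N\le3$, every line feeder tolerates attacks on all its meters. If $N\ge4$, then $\mu=\lceil4(N+1)/5\rceil$, so every line feeder tolerates $M$ attacks if and only if

$$5M\le2N+1. \tag{7}$$

Under (7), Theorem 2 applies with the $M+1$ covers $\{1\},\{2,3\},\dots,\{2M,2M+1\}$. □

For $N=100$, the guarantee is exactly $40$ attacks. It is attained with $41$ observers, whereas the bank of [1] would contain more than $10^{28}$. The guarantee also includes feeders that the LMI of [1] cannot certify.

**Proposition 3.** For a line with $N\ge3$ and any reactances, there are time constants and droop curves for which the LMI of [1, Prop. 1] is infeasible for some set of $N-2$ meters. □

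The obstruction comes from unequal time constants. On a long enough line, any inequality can produce it.

**Proposition 4.**

(i) A feeder with equal time constants, on any layout, tolerates attacks on all its meters.

(ii) Let $\kappa>1$, and let $n>(\kappa+1)/(\kappa-1)$ be an integer. Some line feeder with $N=4n+1$ and all $\tau_i\in\{1,\kappa\}$ does not tolerate $M=2n$ attacks, although $N>2M$. □

## VII. Application: Secure monitoring of a branched network

Call a path of four buses that ends in a leaf, has no side branches, and hosts one customer per bus a *short lateral*.

**Proposition 5.**

(i) Every feeder tolerates one attack.

(ii) If a single branch leaves the substation and $N\ge7$, the feeder tolerates three attacks.

(iii) If two short laterals leave the same bus, some feeder with that layout does not tolerate four attacks, whatever the rest of the layout is. □

In (iii), the two laterals exchange reactive power in a pattern that no meter elsewhere can see. Adding meters outside them does not help.

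## VIII. Conclusions and future work

For the linearized model with known loads, the number of attacks that a radial layout is guaranteed to tolerate is the largest $M$ with $2M<\mu$. This is a worst case over parameters, and a particular feeder may tolerate more. We have not estimated the slopes needed in the counterexamples, or the growth of $c$ with $N$. The exact limits under a prescribed slope bound, and for meshed networks, remain open.

## Appendix

Throughout, $u=Xe$. For a connected set $C$ of buses, let $G^C$ be the inverse of the matrix of equations (1) on $C$, with all potentials outside $C$ set to zero. It is the inverse of an irreducible symmetric nonsingular M-matrix, so it is positive definite with positive entries.

### A. Two lemmas on covers

**Lemma 1.** For every cover $\mathcal J$ there is a matrix $\Lambda_{\mathcal J}$, depending only on the layout and reactances, with the following property. After reordering the customers, $E_{\mathcal J}=X-\Lambda_{\mathcal J}X_{\mathcal J}$ is block lower triangular, and each diagonal block has the form

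$$\gamma\beta\beta^T+\Delta,\qquad\gamma\ge0,\quad\beta_i>0,\quad\Delta\ge0\text{ diagonal}. \tag{8}$$

*Proof.* Regard $p_b$ and $u_i$ as linear forms in $e$. We list the customers block by block. Call a form *known* if it is a linear combination of $u_{\mathcal J}$ and of the $e_i$ already listed. It suffices that, for each new block $B$, the vector $u_B$ equals a matrix (8) times $e_B$, plus known forms.

List $\mathcal J$ first, with the zero matrix. Then $p_{b(j)}=u_j-\ell_je_j$ is known for $j\in\mathcal J$. Let $Z$ consist of these buses and the root. Repeatedly apply the first available step below. Each step keeps all potentials on $Z$ known and all listed customers on $Z$.

(a) If an unlisted customer $i$ is on $Z$, list it as a block. Here $u_i=\ell_ie_i+p_{b(i)}$ has the required form.

(b) If a bus $b\in Z$ has exactly one neighbour $b'\notin Z$, then (1) at $b$ shows that $p_{b'}$ is known. Add $b'$ to $Z$.

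(c) Suppose a component $C$ of the complement of $Z$ is not split. With $G=G^C$, we have

$$p_b=\sum_{i\text{ on }C}G_{b\,b(i)}\,e_i+\text{known},\qquad b\in C.$$

List the customers on $C$ as one block, and add $C$ to $Z$.

To check (8) in step (c), we first find a bus $o\in C$ such that each component of $C\setminus\{o\}$ hosts at most one customer. Start at any bus, and step into a component that hosts at least two customers whenever there is one. As $C$ is not split, the side left behind hosts at most one. The walk therefore never reverses, and it stops at such a bus $o$.

If $o$ lies on the path from $b$ to $b'$, then $G_{bb'}=G_{bo}G_{ob'}/G_{oo}$. This is trivial for $b=o$. Otherwise, as functions of $b$ on its component of $C\setminus\{o\}$, both sides solve the homogeneous equations (1) with the same boundary values. Also $G_{bb}\ge G_{bo}^2/G_{oo}$ by positive definiteness. Hence (8) holds with $\beta_i=G_{b(i)o}$ and $\gamma=1/G_{oo}$.

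When no step applies, the complement of $Z$ is empty or blind. It hosts no member of the cover $\mathcal J$, so it is empty, and every customer is listed. ∎

**Lemma 2.** Let $E=E_{\mathcal J}$ be as in Lemma 1, and let $0<\lambda<1/\tau_{\max}$. For every measurable diagonal $D(t)$ with $0\le D_{ii}\le d_i$, the solutions of $T\dot e=-e-D(t)Ee+g$ satisfy

$$|e(t)|\le c\exp(-\lambda t)|e(0)|+c\int_0^t\exp(-\lambda(t-s))\,|g(s)|\,ds.$$

*Proof.* Suppose first that $E$ is a single block (8). Put $V^\pm=\sum_i\beta_ie_i^\pm$. Then $V=\max\{V^+,V^-\}$ is a norm, and $V^+-V^-=\beta^Te$.

When $V=V^+$, we have $\beta^Te\ge0$, so $(Ee)_i\ge0$ whenever $e_i>0$. At almost every such time,

$$\dot V=\sum_{i:\,e_i>0}\beta_i\dot e_i\le-V/\tau_{\max}+c|g|.$$

The case $V=V^-$ is symmetric. This proves the bound with rate $1/\tau_{\max}$.

For several blocks, use induction. Treat the earlier blocks as part of $g$, and lower the rate slightly at each step. ∎

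### B. Proof of Theorem 2

We first prove (4) for a cover $\mathcal J$. Let $e=x-\hat x$, so that $r=-Xe+a$. By Assumption 1(i), for some $D(t)$ as in Lemma 2,

$$T\dot e=-e-D(t)\big(Xe+\Lambda_{\mathcal J}r_{\mathcal J}\big)=-e-D(t)\big(E_{\mathcal J}e+\Lambda_{\mathcal J}a_{\mathcal J}\big). \tag{9}$$

Lemma 2 gives (4).

Now choose $k$ with $\mathcal J_k\cap\mathcal I=\emptyset$. By (4), the error of observer $k$ decays at some rate in $(\lambda,1/\tau_{\max})$. So does $r^k_i$ for every $i\notin\mathcal I$. Taking $\mathcal S$ in (5) to be the complement of $\mathcal I$ gives

$$\pi_{\sigma(t)}(t)\le\pi_k(t)\le c\exp(-\lambda t)|x(0)-\hat x(0)|. \tag{10}$$

Fix $t$, put $j=\sigma(t)$, and let $\mathcal S$ attain $\pi_j(t)$. The set $\mathcal P=\mathcal S\setminus\mathcal I$ omits at most $2M<\mu$ customers, so it is a cover. For $e=x-\hat x^j$ we have $X_{\mathcal P}e=-r^j_{\mathcal P}$. The first equality in (9) therefore becomes

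$$T\dot e=-e-D\big(E_{\mathcal P}e-\Lambda_{\mathcal P}r^j_{\mathcal P}+\Lambda_{\mathcal J_j}r^j_{\mathcal J_j}\big).$$

Both $\mathcal P$ and $\mathcal J_j$ lie in $\mathcal S$. Lemma 2 on $[0,t]$ thus yields $|e(t)|\le c\exp(-\lambda t)|e(0)|+c\,\pi_j(t)$. There are finitely many covers, so $c$ can be chosen uniformly, and (10) completes the proof. ∎

### C. Two lemmas on hidden trajectories

**Lemma 3.** Let $e$ be a bounded solution of

$$T\dot e=-e-D(t)Xe, \tag{11}$$

where $D$ is measurable and diagonal with $0\le D_{ii}\le\bar d$. Suppose that every $K_i$ has a corner of slope at least $\bar d>0$. Then a positive multiple of $e$ is the difference of two solutions of (2) with the same bounded input $w$. If $e\in\mathcal C^1$, then $w$ and both solutions can be taken continuous and periodic.

If also $e\not\to0$ and $u_i\equiv0$ for all but at most $2M$ customers, the feeder does not tolerate $M$ attacks.

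*Proof.* Put $g=T\dot e+e=-Du$. Let the corner of $K_i$ be at $z_i^*$ with slope $d_i^*$. Then $g_iu_i\le0$ and $|g_i|\le d_i^*|u_i|$. Define

$$z_i=z_i^*+|g_i|/d_i^*-u_i^+,\qquad\bar z_i=z_i^*+|g_i|/d_i^*-u_i^-,$$

after scaling $e$ so that these values stay in the range of the corner. Checking the three possible signs of $g_i$ gives

$$K_i(z_i)=K_i(z_i^*)+g_i^+,\qquad K_i(\bar z_i)=K_i(z_i^*)+g_i^-.$$

Let $x$ solve $T\dot x=-x+K(z)$, taking the periodic solution in the periodic case. Put $\bar x=x-e$ and $w=z+Xx$. Then $T\dot{\bar x}=-\bar x+K(\bar z)$ and $w-X\bar x=z+u=\bar z$. So $x$ and $\bar x$ both solve (2).

For the last claim we use the standard argument of [2], [3]. Partition the customers with $u_i\not\equiv0$ into two sets of size at most $M$. Attack $x$ with $a_i=u_i$ on the first set, and attack $\bar x$ with $\bar a_i=-u_i$ on the second. The data $(w,y)$ coincide, and no estimate converges to both $x$ and $\bar x$. ∎

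For a $2Q$-periodic function $\phi$ and $\theta\in\{0,1\}$, write $\phi_\theta(t)=\phi(t+\theta Q)$.

**Lemma 4.** For every $\kappa>3$ there exist $\rho\in(0,1)$, $Q>0$ and continuous $2Q$-periodic functions $s,f\ge0$ with the following properties. With $\xi=R_\kappa s-R_1f$ and $U=\xi_0+\rho\xi_1$,

$$U<0\text{ on }\operatorname{supp}s,\qquad U>0\text{ on }\operatorname{supp}f,\qquad f_0+f_1>0\text{ everywhere}.$$

*Proof.* Put $\epsilon=(\kappa-3)/(5\kappa+3)\in(0,1/5)$, $\rho=1-\epsilon$ and $Q=1+4\epsilon$. Define a continuous $2Q$-periodic function $\zeta$ by linear interpolation in the following table.

| $t$ | $0$ | $\epsilon$ | $2\epsilon$ | $3\epsilon$ | $Q$ |
|---|---|---|---|---|---|
| $\zeta_0$ | $1+2\epsilon$ | $-1+2\epsilon$ | $-1+3\epsilon$ | $-\epsilon$ | $1$ |
| $\zeta_1$ | $1$ | $1$ | $1-3\epsilon$ | $\epsilon$ | $1+2\epsilon$ |

Let $W=\zeta_0+\rho\zeta_1$. The slopes and signs are as follows, with the signs holding on the closed intervals.

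- On $[0,\epsilon]$, both slopes are below $1$, and $W_0,W_1>0$.
- On $[\epsilon,2\epsilon]$, $\dot\zeta_0=1$, $\dot\zeta_1<1$ and $W_1>0$.
- On $[2\epsilon,3\epsilon]$, $\dot\zeta_0>1>\dot\zeta_1$ and $W_0<0<W_1$.
- On $[3\epsilon,Q]$, both slopes equal $1$.

Moreover, $\zeta_0+\zeta_1\ge0$ and $(\zeta_0,\zeta_1)\ne0$ throughout. Hence $S=(\dot\zeta-1)^+$ and $F=(\dot\zeta-1)^-$ satisfy

$$W<0\text{ on }\operatorname{supp}S,\qquad W>0\text{ on }\operatorname{supp}F,\qquad\max\{W_0,W_1\}>0. \tag{12}$$

We have $\dot\zeta=1+S-F$. Writing bars for means,

$$\bar S=\frac{1-5\epsilon}{2Q},\qquad\bar F=1+\bar S=\kappa\bar S.$$

Convolve $\zeta$, $S$ and $F$ with a narrow nonnegative mollifier. This preserves the relations $\dot\zeta=1+S-F$ and $\bar F=\kappa\bar S$, and by compactness it preserves (12). We may thus assume that $S$ and $F$ are continuous.

For $g\in\mathcal C^0$, let $\mathcal Ag$ be the zero-mean primitive of $g-\bar g$. The function $\phi=\tau R_\tau(g-\bar g)$ satisfies $\phi=\mathcal Ag-\mathcal A\phi/\tau$, so $\phi\to\mathcal Ag$ uniformly as $\tau\to\infty$. Take $s=(\kappa\tau+\bar\zeta/\bar S)S$ and $f=\tau F$. Since $\bar F=\kappa\bar S$,

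$$\xi:=R_{\kappa\tau}s-R_\tau f\ \longrightarrow\ \bar\zeta+\mathcal A(S-F)=\zeta\qquad\text{uniformly}.$$

Fix $\tau$ so large that $s\ge0$ and (12) holds with $U$ in place of $W$.

Choose $\delta>0$ with $\max\{U_0,U_1\}>\delta$ everywhere, and add a small positive multiple of $(U-\delta)^+$ to $f$. This makes $f_0+f_1>0$, and the strict sign conditions persist on the compact supports. Finally, rescale time so that $\tau=1$. ∎

### D. Proof of Proposition 1

Fix $\kappa\in(3,\bar\kappa)$ and the functions of Lemma 4. We place a copy of this waveform on each component of $\mathcal F$ and make the flows between components cancel.

*Step 1: labels.* Call a bus outside $\mathcal F$ with a neighbour in $\mathcal F$ a *contact*. The graph joining contacts to adjacent components is a forest. By Definition 2(i), each contact has degree at least two in it. Root each tree of this forest at a component.

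In each component $C$, choose a branch that splits it, and label the two sides $0$ and $1$. Working down the forest, choose the labels so that all neighbours in $\mathcal F$ of any one contact have the same label. This is possible because each component has at most one parent contact. On each side, select one *slow* and one *fast* customer.

*Step 2: parameters.* Define a limiting parameter vector $\omega^*$ as follows.

- Slow customers have $\tau_i=\kappa$, and all others have $\tau_i=1$.
- Service lines, and branches within a side, have $\ell=0$.
- Branches not contained in a component have $\ell=1$.
- The splitting branch of $C$ has $\ell=1/\gamma$, where $\gamma>0$ solves $\gamma^2=\rho^2(m_0+\gamma)(m_1+\gamma)$. Here $m_\theta$ counts the branches leaving $C$ from side $\theta$. A positive root exists because $m_0+m_1\ge1$ and $\rho<1$.

Let strictly positive parameter vectors $\omega$ tend to $\omega^*$. A unit injection produces a flow of at most one in each branch, so potential differences within a side tend to zero. Summing (1) over each side shows that $G^C_{bb'}$ tends to the entry, indexed by the sides of $b$ and $b'$, of

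$$\begin{pmatrix}m_0+\gamma&-\gamma\\-\gamma&m_1+\gamma\end{pmatrix}^{-1}=\begin{pmatrix}\beta_0^2&\rho\beta_0\beta_1\\\rho\beta_0\beta_1&\beta_1^2\end{pmatrix}. \tag{13}$$

This defines $\beta_0,\beta_1>0$, which depend on $C$.

*Step 3: injections.* For a constant $\alpha_C\ne0$ and a function $h_C\in\mathcal C^0$, set on side $\theta$ of $C$

$$g_{\rm slow}=\alpha_Cs_\theta/\beta_\theta,\qquad g_{\rm fast}=-\alpha_C(1+h_C)f_\theta/\beta_\theta.$$

Set $g_i=0$ for all unselected customers, and let $e_i=R_{\tau_i}g_i$. Define $p$ on $C$ by applying $G^C$ to these injections, and let $p=0$ outside $\mathcal F$. If $\omega\to\omega^*$ and $h_C\to0$, then (13) gives

$$p_b\to\alpha_C\beta_\theta U_\theta\quad\text{in }\mathcal C^1,\qquad b\text{ on side }\theta\text{ of }C. \tag{14}$$

Moreover, $p_b$ is affine in $h_C$. Its linear part converges in operator norm to

$$h\mapsto-\alpha_C\beta_\theta R_1\big((f_\theta+\rho f_{1-\theta})h\big). \tag{15}$$

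This is an isomorphism $\mathcal C^0\to\mathcal C^1$, because $f_0+f_1>0$.

*Step 4: cancellation.* Equation (1) already holds at every bus other than a contact. Let a contact $b$ have the neighbour $b_0$ in its parent component and neighbours $b_1,\dots,b_n$ in its child components, where $n\ge1$. Then (1) holds at $b$ if

$$\frac{p_{b_k}}{\ell_{bb_k}}=-\frac{p_{b_0}}{n\,\ell_{bb_0}},\qquad k=1,\dots,n. \tag{16}$$

Take $\alpha_C=1$ and $h_C=0$ at the roots of the forest, and proceed downwards. By (14), the right side of (16) tends to a nonzero multiple of $U_\theta$, where $\theta$ is the common label of $b_0,\dots,b_n$. For the component $C$ containing $b_k$, choose $\alpha_C\ne0$ so that (16) holds in the limit with $h_C=0$. By (15), for every positive $\omega$ near $\omega^*$, equation (16) has a solution $h_C$, and $h_C\to0$ as $\omega\to\omega^*$. So (14) holds on $C$, and the induction continues.

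Hence $p$ is the potential of $e$, and $u_i\equiv0$ for every customer not on $\mathcal F$.

*Step 5: signs.* For a selected customer, $u_i=p_{b(i)}+\ell_ie_i\to\alpha_C\beta_\theta U_\theta$ uniformly. By Lemma 4, for all positive $\omega$ near $\omega^*$, the function $u_i$ is bounded away from zero on $\operatorname{supp}g_i$ and satisfies $g_iu_i\le0$. Put $D_{ii}=-g_i/u_i$ on that support and $D_{ii}=0$ elsewhere. Then $0\le D_{ii}\le\bar d$, with $\bar d$ independent of $\omega$.

Thus, for an open set of $\omega$, the function $e$ is a nonzero periodic solution of (11). Lemma 3 completes the proof. ∎

### E. Proof of Theorem 1

The statement about covers follows from Lemma 1 and the first paragraph of Appendix B. If (iii) holds, every set of at least $N-2M$ customers is a cover. This gives (ii), and Theorem 2 gives (i).

If (iii) fails, apply Proposition 1 to a blind set with $\mu\le2M$ customers. Then (i) fails. So does (ii): an observer that reads the other $N-\mu$ meters receives the same attack-free data from two distinct periodic solutions. ∎

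### F. Proof of Proposition 2

Suppose a blind set omits bus $1$, bus $N$, or two consecutive buses. Applying Definition 2(i) repeatedly shows that it omits every bus, which is impossible. A blind set therefore consists of $k+1$ runs of buses that reach both ends and are separated by $k$ single buses. Conversely, every such set satisfies Definition 2(i).

A run is split exactly when it has at least four buses. So a blind set omitting $k$ buses exists exactly when $5k+4\le N$. This gives $\mu=\infty$ for $N\le3$, and otherwise

$$\mu=N-\lfloor(N-4)/5\rfloor=\lceil4(N+1)/5\rceil.$$

The inequality $2M<\mu$ is equivalent to $10M<4(N+1)$, which is (7). It also implies $2M+1\le N$. The $M+1$ listed sets are covers by the first paragraph. They are disjoint, so one of them avoids any $M$ customers. ∎

### G. Proof of Proposition 3

For (2), the LMI of [1] requires, for some $P=P^T>0$, $\nu\ge0$ and gains $L,\Lambda$, that

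$$\begin{pmatrix}P\tilde A+\tilde A^TP+\nu I&P-(X-\Lambda X_{\mathcal J})^T\\ P-(X-\Lambda X_{\mathcal J})&-2\operatorname{diag}(\tau_i/d_i)\end{pmatrix}\le0,\qquad\tilde A=-T^{-1}+LX_{\mathcal J}.$$

Evaluate this quadratic form at $(e,T^{-1}e)$, where $u_{\mathcal J}=0$. The gains drop out and the terms in $P$ cancel, leaving the necessary condition

$$\sum_k\big(e_ku_k+e_k^2/d_k\big)/\tau_k\ge0.$$

Since $X$ is invertible and not diagonal, $(X^{-1})_{ij}\ne0$ for some $i\ne j$. Let $\mathcal J$ omit $i$ and $j$. Choose $u$ supported on $\{i,j\}$ such that $u_i=1$ and $e=X^{-1}u$ has $e_i=-1$. With $d_i=2$, the $i$th term is $-1/(2\tau_i)$. The condition therefore fails for small $\tau_i$. ∎

### H. Proof of Proposition 4

(i) Use (3) with $\mathcal J=\emptyset$. The error satisfies (11) with $T=\tau I$, so $V=e^TXe$ obeys $\tau\dot V=-2V-2u^TDu\le-2V$. Hence $u\to0$, and (11) then gives $e\to0$.

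(ii) Take all $\ell_i=0$. Describe each customer by its distance from the root, measured in $\ell$, so that $X_{ij}$ is the smaller of the two distances.

*Step 1: an unstable line with $2n$ customers.* Place a slow customer ($\tau=\kappa$) and a fast one ($\tau=1$) at each of the distances $0<t_1<\dots<t_n$. Write the positive definite matrix $\Gamma_{jk}=\min\{t_j,t_k\}/\sqrt{t_jt_k}$ as $I+L+L^T$, with $L$ strictly lower triangular. Since $(\kappa-1)(n-1)>2$, taking all $t_k$ close to $1$ gives

$$(\kappa-1)\,\lambda_{\max}(L+L^T)>2. \tag{17}$$

Use the coordinates $\psi_k=\sqrt{t_k}\,e_{{\rm slow},k}$ and $\xi_k=\sqrt{t_k}\,(e_{{\rm slow},k}+e_{{\rm fast},k})$. Both customers at $t_k$ have $u_i=\sqrt{t_k}\,(\Gamma\xi)_k$.

Let $\mathcal G$ be the closure of the semigroup of transition matrices of (11) with piecewise constant diagonal $D\ge0$. Short pulses show that $\mathcal G$ contains $\exp(-T^{-1}DX)$ for every constant $D\ge0$. Let one entry $D_{ii}$ tend to infinity, with the others zero. It follows that $\mathcal G$ contains the map that changes only $e_i$, so as to make $u_i=0$.

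Apply these maps to the fast customers in the order $1,\dots,n$, then to the slow ones in the order $n,\dots,1$, and repeat. On $\xi$, this is the symmetric Gauss–Seidel iteration

$$(I+L)\xi^{j+1/2}=-L^T\xi^j,\qquad(I+L^T)\xi^{j+1}=-L\xi^{j+1/2}.$$

It converges geometrically to zero, since its steps are $\Gamma$-orthogonal projections whose only common fixed point is zero. Subtracting the two equations shows that the change of $\psi$ in round $j$ is

$$\xi^{j+1}-\xi^{j+1/2}=L^T(\xi^j-\xi^{j+1}).$$

The sum telescopes, so $\mathcal G$ contains $(\psi,\xi)\mapsto(\psi+L^T\xi,0)$. Reversing both orders gives the same map with $L$ in place of $L^T$.

Precede each of these two maps by the flow with $D=0$ for a time $h$, and compose them. The result preserves $\{\xi=0\}$ and acts there as

$$I+\frac h\kappa\big((\kappa-1)(L+L^T)-2I\big)+O(h^2).$$

By (17), its spectral radius exceeds one for small $h$. By continuity, the same holds for an actual transition matrix of (11). It still holds after moving the customers to nearby distinct distances $q_1,\dots,q_{2n}>0$.

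For $D=0$ the spectral radius is below one, so multiplying $D$ by a suitable factor in $(0,1)$ makes it exactly one. Extend this $D$ periodically. The real or imaginary part of a Floquet solution is then a bounded solution $e\not\to0$ of (11). Write $u_i=\sum_j\min\{q_i,q_j\}e_j$.

*Step 2: hiding it from one meter.* Build a line with $4n+1$ customers as follows. Both copies of customer $i$ keep its time constant, and the middle customer has $\tau=1$.

| Distance | Injection | Resulting potential |
|---|---|---|
| $1/(1+q_i)$ | $-(1+q_i)e_i$ | $-u_i/(1+q_i)$ |
| $1$ | $0$ | $0$ |
| $1+q_i$ | $e_i$ | $u_i$ |

The last column follows by direct summation, using

$$\frac{1+q_j}{1+\max\{q_i,q_j\}}=\frac{1+\min\{q_i,q_j\}}{1+q_i}.$$

These injections solve (11), with gains $(1+q_i)^2D_{ii}$, $0$ and $D_{ii}$ in the three rows. Choose droop curves with sufficiently steep corners and apply Lemma 3 with $M=2n$. ∎

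### I. Proof of Proposition 5

Each component of a blind set hosts at least four customers. So $\mu\ge4$, and Theorem 1 gives (i).

For (ii), the buses form a connected set. If a blind set is connected, each bus outside it has at most one neighbour in it, and hence none by Definition 2(i). It therefore contains every bus. A disconnected blind set hosts at least eight customers. Thus $\mu\ge\min\{N,8\}\ge7$.

For (iii), the two laterals together form a blind set with eight customers, and Proposition 1 applies. ∎
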